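# Variance-based sensitivity analysis on manifolds and constrained domains using smooth search maps

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Fourier Amplitude Sensitivity Test (FAST) transports the uniform law of a torus onto the law of the inputs, and its accuracy is limited by the regularity of this transport. We prove that every smooth positive probability density on a closed connected manifold of dimension $p$ is the image of the uniform law of $\mathbb T^{p+2}$ under a $C^\infty$ map. The dimension $p+2$ is the least possible, unless the manifold is finitely covered by a homotopy torus. We then consider a compact domain which is defined by polynomial inequalities and is the closure of its interior. We prove that its uniform law is a $C^\infty$ image of the uniform law of some torus if and only if the interior is connected. For sufficiently smooth models of independent groups of inputs with such laws, this gives equal-weight lattice rules, and FAST estimators of all the grouped Sobol' indices, of any prescribed order. The error bounds do not depend on the number of groups when the laws come from a finite list and the weights of the groups satisfy a summability condition.

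**Keywords:** global sensitivity analysis, Fourier amplitude sensitivity test, lattice rules, constrained inputs, measure-preserving maps, fold singularities

## 1 Introduction

FAST (see [8] and [26]) estimates the Sobol' indices of a model (see [27]) from its values along a single search curve. Tissot and Prieur [28] showed that the method has two steps. The model is composed with a measure-preserving map defined on a torus, which leaves the variance decomposition unchanged, and a lattice rule is applied to the result. They also derived error bounds, which improve with the smoothness of the composed function.

This smoothness is usually limited by the map rather than by the model. For a uniform input, the map is the tent transformation, which has two corners and yields integration rules of order two (see [15] and [14]). A smooth change of variables with a Jacobian factor alters the variance decomposition and may fail in high dimension (see [21]). Higher orders are known after replacing the uniform law by the arcsine law (see [19]), or lattices by digital nets (see [10]).

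The difficulty is greater when an input is a direction, a rotation, a vector of proportions, or a group of parameters tied by constraints (see [18] and [13]). The usual measure-preserving maps onto spheres and simplices are singular (see [2]). On products of $p$-dimensional spaces, scrambled geometric nets reach the order $1/2+1/p$, up to logarithms (see [3]). Equal-weight rules of high order exist on a single closed manifold (see [5] and [12]), but they lack the group structure on which FAST rests.

We therefore ask which laws are smooth images of a torus. There is a good reason to expect few of them. By Moser's theorem [22], two smooth positive probability densities on the same closed connected manifold are related by a diffeomorphism. But a map from a torus onto a sphere of dimension at least two must have critical points, and critical points create singularities in the image density, as Van Hove [29] observed for real-valued functions.

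We show that these singularities can be made to cancel exactly. Two additional frequencies suffice for every smooth positive density on every closed connected manifold, and in general one does not. For domains defined by polynomial inequalities, we obtain a necessary and sufficient condition. To our knowledge, the existence of such a map is new even for the two-dimensional sphere. The closest results we know for constrained domains concern surjective maps and prescribe no measure (see [6]). Our maps are not given in closed form, and we do not estimate their derivatives.

Section 2 contains the notation and the estimators. In Section 3, we review the classic transformations and state the main results. Section 4 deals with the error of the resulting method, and Section 5 with some common input spaces. The longer proofs are gathered in Appendix A.

## 2 Background

### 2.1 Notation

Smooth means $C^\infty$. A closed manifold is compact and has no boundary. We write $\lambda$ for the uniform law on $\mathbb T^m=(\mathbb R/\mathbb Z)^m$, and $F_*w$ for the image of a measure $w$ under a map $F$. A *smooth density* on a manifold is a measure whose Lebesgue density is smooth in every chart. It is *positive* if this density is everywhere positive. A point is *regular* for $F$ if the differential of $F$ at this point is onto, and *critical* otherwise. A set is *semialgebraic* if it is described by a finite Boolean combination of polynomial inequalities.

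A frequency is written $\mathbf k=(k_1,\dots,k_d)$ with $k_i\in\mathbb Z^m$, and $|k_i|$ is the maximum norm. For $\mathfrak u\subseteq\{1,\dots,d\}$, let
$$\mathbb Z^*_{\mathfrak u}=\{\mathbf k\in(\mathbb Z^m)^d \mid k_i\ne0 \iff i\in\mathfrak u\}.$$

### 2.2 Sensitivity indices of groups of inputs

Let $X_1,\dots,X_d$ be independent random vectors of $\mathbb R^q$, with compactly supported laws $\mu_1,\dots,\mu_d$. The components of one $X_i$ may be dependent, and $\mu_i$ may be carried by a submanifold. A square-integrable output has the Hoeffding decomposition
$$f(X_1,\dots,X_d)=\sum_{\mathfrak u\subseteq\{1,\dots,d\}}f_{\mathfrak u}(X_i,\ i\in\mathfrak u),$$
where $f_{\mathfrak u}$ has mean zero in each of its arguments. For $\mathfrak u\neq\emptyset$, let $\mathrm V_{\mathfrak u}$ be the variance of $f_{\mathfrak u}$. The total variance is $\mathrm V=\sum_{\mathfrak u\ne\emptyset}\mathrm V_{\mathfrak u}$. If $\mathrm V>0$, the grouped Sobol' indices are $\mathrm S_{\mathfrak u}=\mathrm V_{\mathfrak u}/\mathrm V$ (see [18]).

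### 2.3 Fourier series representation

**Definition 1.** *Let $\mu$ be a probability measure on a manifold $N$, for instance on $\mathbb R^q$. A search map for $\mu$ is a smooth map $\phi:\mathbb T^m\to N$ such that $\phi_*\lambda=\mu$. We denote by $m(\mu)$ the least $m\geq1$ for which one exists, and set $m(\mu)=\infty$ if there is none.*

If $\omega\in\mathbb R^m$ has rationally independent components, Weyl's theorem shows that the curve $s\mapsto\phi(s\omega)$ is distributed according to $\mu$. Thus $m(\mu)$ is the number of frequencies that a smooth search curve must spend on the input.

Suppose that each $\mu_i$ has a search map $\phi_i$. After adding unused variables, all these maps are defined on the same $\mathbb T^m$. Put
$$\Phi(\mathbf t)=\big(\phi_1(t_1),\dots,\phi_d(t_d)\big),\qquad \mathrm c_{\mathbf k}=\int_{\mathbb T^{md}}f\circ\Phi(\mathbf t)\,e^{-2i\pi\mathbf k\cdot\mathbf t}\,d\mathbf t .$$
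The next statement is the version for groups of Proposition 1 and Lemma 1 in [28].

**Proposition 1.** *We have $\mathbb E[f(\mathbf X)]=\mathrm c_{\mathbf 0}$ and, for $\mathfrak u\ne\emptyset$, $\mathrm V_{\mathfrak u}=\sum_{\mathbf k\in\mathbb Z^*_{\mathfrak u}}|\mathrm c_{\mathbf k}|^2$.*

*Proof.* The map $\Phi$ sends $\lambda$ to the law of $\mathbf X$. The function $f_{\mathfrak u}\circ\Phi$ depends only on the $t_i$ with $i\in\mathfrak u$, and has mean zero in each of them. Its spectrum therefore lies in $\mathbb Z^*_{\mathfrak u}$. These sets are disjoint, and Parseval's identity applies. □

### 2.4 Estimation

Let $n$ be a prime, $\boldsymbol\omega\in\{0,\dots,n-1\}^{md}$ and $\boldsymbol\Delta\in\mathbb T^{md}$. The model is run at the points $\Phi(\mathbf t^j)$, where $\mathbf t^j=\boldsymbol\Delta+j\boldsymbol\omega/n$. For a finite set $K$ of non-zero frequencies, the FAST estimators are
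$$\widehat{\mathrm c}_{\mathbf k}=\frac1n\sum_{j=0}^{n-1}f\circ\Phi(\mathbf t^j)\,e^{-2i\pi\mathbf k\cdot\mathbf t^j},\qquad \widehat{\mathrm V}_{\mathfrak u}=\sum_{\mathbf k\in K\cap\mathbb Z^*_{\mathfrak u}}|\widehat{\mathrm c}_{\mathbf k}|^2,\qquad \widehat{\mathrm S}_{\mathfrak u}=\frac{\widehat{\mathrm V}_{\mathfrak u}}{\sum_{\mathfrak v\neq\emptyset}\widehat{\mathrm V}_{\mathfrak v}} . \tag{1}$$
They are all obtained from one discrete Fourier transform of length $n$. Write $\mathbf k\sim\mathbf l$ when $(\mathbf k-\mathbf l)\cdot\boldsymbol\omega\equiv0\pmod n$. If $f\circ\Phi$ is continuous and has an absolutely convergent Fourier series, then
$$\widehat{\mathrm c}_{\mathbf k}=\sum_{\mathbf l\sim\mathbf k}\mathrm c_{\mathbf l}\,e^{2i\pi(\mathbf l-\mathbf k)\cdot\boldsymbol\Delta}. \tag{2}$$

## 3 Search maps for general input laws

### 3.1 Review of the classic transformations

The classic transformations use one frequency for each dimension of the input. The error bounds in [28, Proposition 4] require the composed function to lie in a Korobov space $\mathcal H_\alpha$ with $\alpha>2$. In one variable this means $\sum_k|k|^\alpha|\mathrm c_k|^2<\infty$.

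**Example 1.** *For the uniform law on $[0,1]$, FAST uses $t\mapsto1-|2t-1|$, up to a shift. For the model $f(x)=x$, the coefficients at odd $k$ are $-2/(\pi k)^2$. Hence only $\alpha<3$ is available.*

**Example 2.** *For the uniform law on the sphere $\mathbb S^2$, Lambert's equal-area map turns the model $f(x)=x_1$ into $2\sqrt{t(1-t)}\cos(2\pi s)$. Its coefficients in $t$ are of order $|k|^{-3/2}$. Hence no $\alpha>2$ is available, although the model is linear.*

### 3.2 Search maps with additional frequencies

#### 3.2.1 Main results

**Theorem 1.** *Let $N$ be a closed connected manifold of dimension $p\ge1$, and let $\mu$ be a smooth positive probability density on $N$.*

i) *There is a smooth map $\phi:\mathbb T^{p+2}\to N$ such that $\phi_*\lambda=\mu$.*

ii) *If no finite cover of $N$ is homotopy equivalent to $\mathbb T^p$, then $m(\mu)=p+2$.*

**Theorem 2.** *Let $\Omega\subset\mathbb R^p$ be a non-empty compact semialgebraic set which is the closure of its interior. Let $\mu=\varrho\,\mathbf 1_\Omega\,dx$ be a probability measure, where $\varrho$ is smooth on $\mathbb R^p$ and positive on $\Omega$. Then $\mu$ has a search map if and only if the interior of $\Omega$ is connected.*

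Theorem 2 assumes nothing else about the boundary. Edges, re-entrant corners and cusps are allowed. We prove the two theorems in the next two subsections.

#### 3.2.2 Closed manifolds

Let $F:\mathbb T^{p+2}\to N$ be smooth. A critical point is a *fold* if, in suitable charts centred at this point and at its image, $F$ has the form $(z,\xi)\mapsto(z,Q(\xi))$. Here $z\in\mathbb R^{p-1}$ and $Q$ is a non-degenerate quadratic form on $\mathbb R^3$. Two of the three signs of $Q$ agree. So, after reversing the last coordinate of the target if necessary, a fold has one of the two forms
$$(z,s,\eta)\longmapsto\big(z,\ s^2\pm|\eta|^2\big),\qquad s\in\mathbb R,\ \eta\in\mathbb R^2, \tag{3}$$
where $|\eta|$ is the Euclidean norm.

**Definition 2.** *Two folds with the same image are mirrors of each other if they have the form (3), with opposite signs, for one and the same chart of the target.*

A single fold creates a square-root singularity in the image density. The following lemma, on which the construction rests, shows that a mirror removes it.

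**Lemma 1.** *Let $N$ and $\mu$ be as in Theorem 1, and let $F:\mathbb T^{p+2}\to N$ be smooth. Assume that every critical point of $F$ is a fold which has a mirror, and that every point of $N$ is the image of a regular point. Then $F\circ T$ is a search map for $\mu$, for some diffeomorphism $T$ of $\mathbb T^{p+2}$.*

*Proof.* We claim that for each $x\in\mathbb T^{p+2}$ there is a smooth density $w_x\ge0$, positive at $x$, such that $F_*w_x$ is a smooth density.

If $x$ is regular, take a bump function in a chart where $F$ is a projection. In this case $F_*w_x$ is also positive at $F(x)$.

If $x$ is critical, choose smooth non-negative functions $a(z,s)$ and $b(\tau)$ with small compact supports, positive at the origin, with $b$ even. Let $w_x$ be the sum of two copies of the measure
$$a(z,s)\,b(|\eta|^2)\,dz\,ds\,d\eta ,$$
one in the chart (3) at $x$ and the other in the chart (3) at its mirror. The image of $b(|\eta|^2)\,d\eta$ under $\eta\mapsto\pm|\eta|^2$ is $\pi b(\tau)\mathbf 1_{\pm\tau>0}\,d\tau$. The two half-lines complete each other, so the density of $F_*w_x$ at $(z,y)$ is
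$$\pi\int_{\mathbb R}a(z,s)\,b(y-s^2)\,ds .$$
This function is smooth and compactly supported, which proves the claim.

By compactness, a finite sum $w$ of the $w_x$ is positive everywhere. We have $F_*w=h\mu$ with $h$ smooth. For each regular point $x$, the density $w$ dominates a positive multiple of $w_x$, so that $h(F(x))>0$. Hence $h>0$ on $N$. Thus $\nu=w/(h\circ F)$ is a smooth positive density, and $F_*\nu=\mu$.

Finally, let $R$ be the Rosenblatt transformation of $\nu$ (see [24]). Its $j$-th component is the integral, from $0$ to $t_j$, of the conditional density of $t_j$ given $t_1,\dots,t_{j-1}$. This component has a positive derivative in $t_j$, increases by $1$ when $t_j$ does, and is periodic in the other variables. So $R$ is a diffeomorphism of the torus, and $R_*\nu=\lambda$. Take $T=R^{-1}$. □

**Proposition 2.** *For every closed connected manifold $N$ of dimension $p\ge2$, there is a map $F:\mathbb T^{p+2}\to N$ which satisfies the assumptions of Lemma 1.*

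*Proof.* We start from a map whose critical points are all folds, and create mirrors for them in its regular region. The new folds are created four at a time, in such a way that they are mirrors of one another, and so the process stops. The creation of folds in pairs is classical (see e.g. [11]). Details are given in Appendix A.1. □

**Proposition 3.** *Let $N$ be a connected manifold of dimension $p\geq1$ without boundary, compact or not, and let $\mu$ be a probability measure on $N$ with a locally bounded density. If $m(\mu)\le p+1$, then $N$ is closed and has a finite cover which is homotopy equivalent to $\mathbb T^p$.*

*Proof.* See Appendix A.2. □

*Proof of Theorem 1.* If $p=1$, then $N$ is a circle and the inverse distribution function is a search map. If $p\ge2$, item i) follows from Lemma 1 and Proposition 2. Item ii) then follows from Proposition 3. □

#### 3.2.3 Constrained domains

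We call a finite measure *representable* if it is a smooth image of a smooth positive density on a closed connected manifold $M$. By Theorem 1 and composition, a representable probability measure satisfies
$$m(\mu)\le\dim M+2. \tag{4}$$
We can thus forget the torus, and choose the topology of $M$ freely. The first step removes boundaries, by a variant of the moment-angle construction (see [9]).

**Lemma 2.** *Let $X$ be a compact connected manifold with corners, of dimension $p$. Let $\rho_1,\dots,\rho_J$ be smooth non-negative functions on $X$. Assume that, at each point, those which vanish, say $c$ of them, are the first $c$ coordinates of a chart onto an open subset of $[0,\infty)^c\times\mathbb R^{p-c}$. Let $\nu$ be a smooth positive density and let $a_1,\dots,a_J$ be non-negative integers. Then $\rho_1^{a_1}\cdots\rho_J^{a_J}\,\nu$ is representable, with $\dim M=p+\sum_j(2a_j+1)$.*

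*Proof.* See Appendix A.3. □

By a *cell* we mean a bounded connected component of a set $\{x\in\mathbb R^p\mid P(x)\ne0\}$, where $P$ is a polynomial. The second step uses resolution of singularities to obtain monomial densities, as in [1].

**Lemma 3.** *The Lebesgue measure on a cell is representable.*

*Proof.* See Appendix A.4. □

The last step joins the pieces together.

**Lemma 4.** *Let $\mu'$ and $\mu''$ be representable and absolutely continuous measures on $\mathbb R^p$. If they are not mutually singular, then $\mu'+\mu''$ is representable.*

*Proof.* See Appendix A.5. □

*Proof of Theorem 2.* The condition is necessary by Appendix A.6. Assume now that the interior of $\Omega$ is connected.

Up to a null set, every bounded semialgebraic set is a finite disjoint union of cells: take for $P$ the product of the non-zero polynomials which describe it. Fix such a decomposition of $\Omega$. In the interior of $\Omega$, choose open balls $B_1,\dots,B_L$ whose union is connected and meets every cell of this decomposition. In the identity
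$$(L+1)\mathbf 1_\Omega=\mathbf 1_\Omega+\sum_{l=1}^L\big(\mathbf 1_{B_l}+\mathbf 1_{\Omega\setminus B_l}\big),$$
decompose $\Omega$ and each $\Omega\setminus B_l$ on the right-hand side into cells. A ball is itself a cell. So the right-hand side is almost everywhere a finite sum of indicators of cells.

The intersection graph of these cells is connected. Indeed, the balls form a connected subgraph, each cell of $\Omega$ meets a ball, and each cell of $\Omega\setminus B_l$ meets a cell of $\Omega$. Order the cells so that each one after the first meets an earlier one. Cells are open, so Lemmas 3 and 4 show by induction that $\mathbf 1_\Omega\,dx=F_*w$, with $F$ smooth and $w$ a smooth positive density on a closed connected manifold.

The open set $F^{-1}(\mathbb R^p\setminus\Omega)$ has measure zero, so it is empty. Therefore $(\varrho\circ F)\,w$ is a smooth positive density. Its image is $\mu$, and (4) applies. □

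## 4 Error analysis

We return to the setting of Section 2, and assume that each $\mu_i$ has a search map $\phi_i$ on $\mathbb T^m$. Let $r>m$ be an integer, and let $\boldsymbol\gamma=(\gamma_{\mathfrak u})$ be positive weights with $\gamma_\emptyset=1$.

We denote by $\mathcal F_{r,\boldsymbol\gamma}$ the following class of real functions, defined near the support of $\mathbf X$. For all multi-indices $\alpha_1,\dots,\alpha_d$, each of total order at most $r$, the derivative below exists, is continuous, and satisfies on this support
$$\big|\partial_{x_1}^{\alpha_1}\cdots\partial_{x_d}^{\alpha_d}f\big|\le\gamma_{\mathfrak u},\qquad\mathfrak u=\{i\mid\alpha_i\ne0\}.$$
No periodicity or boundary condition is imposed.

Let $\mathbf k\in\mathbb Z_{\mathfrak u}^*$. For each $i\in\mathfrak u$, integrate by parts $r$ times in a coordinate of $t_i$ where $|k_i|$ is attained. The chain rule then produces only derivatives of $f$ of orders $1$ to $r$ in each $x_i$, $i\in\mathfrak u$. Hence
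$$|\mathrm c_{\mathbf k}|\le a_{\mathbf k}:=\gamma_{\mathfrak u}\prod_{i\in\mathfrak u}C|k_i|^{-r}. \tag{5}$$
The constant $C>0$ depends only on $r$, on $q$, and on a common bound for the derivatives of the $\phi_i$ up to order $r$.

We form the set $K$ in (1) by taking, in each class of $\sim$ other than that of $\mathbf 0$, one frequency which maximizes $a_{\mathbf k}$.

**Theorem 3.** *Let $1\le\beta<r/m$, and put*
$$\kappa=2C^{1/\beta}\sum_{h\in\mathbb Z^m\setminus\{0\}}|h|^{-r/\beta},\qquad Z=\sum_{\mathfrak u\subseteq\{1,\dots,d\}}\gamma_{\mathfrak u}^{1/\beta}\kappa^{|\mathfrak u|},\qquad\varepsilon_n=\Big(\frac{10Z^2}{n}\Big)^{\beta}.$$
*For every prime $n$, at least half of the vectors $\boldsymbol\omega$ have the following property. For all $f\in\mathcal F_{r,\boldsymbol\gamma}$ and all shifts $\boldsymbol\Delta$,*
$$\big|\widehat{\mathrm c}_{\mathbf 0}-\mathbb E[f(\mathbf X)]\big|\le\varepsilon_n\qquad\text{and}\qquad\sum_{\mathfrak u\ne\emptyset}\big|\widehat{\mathrm V}_{\mathfrak u}-\mathrm V_{\mathfrak u}\big|\le3\varepsilon_n .$$
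*If moreover $3\varepsilon_n<\mathrm V$, then $\sum_{\mathfrak u\ne\emptyset}|\widehat{\mathrm S}_{\mathfrak u}-\mathrm S_{\mathfrak u}|\le6\varepsilon_n/\mathrm V$.*

*Proof.* We average over $\boldsymbol\omega$ a criterion of the type used in lattice approximation (see e.g. [7]). Details are given in Appendix A.7. □

For every $r$, a smooth model belongs after scaling to some class $\mathcal F_{r,\boldsymbol\gamma}$. Hence any order $\beta$ can be reached for the laws which receive a search map from Theorem 1 or Theorem 2.

Suppose in addition that the $\mu_i$ are taken from a fixed finite list, so that $m$ and $C$ do not depend on $d$. For product weights $\gamma_{\mathfrak u}=\prod_{i\in\mathfrak u}\gamma_i$, we have
$$Z\le\exp\Big(\kappa\sum_{i\geq1}\gamma_i^{1/\beta}\Big).$$
When this series converges, $\varepsilon_n=O(n^{-\beta})$ uniformly in $d$, although the error is summed over all the $2^d-1$ partial variances.

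**Remark 1.** *If $\boldsymbol\Delta$ is uniform, each point $\Phi(\mathbf t^j)$ has exactly the law of $\mathbf X$, and $\widehat{\mathrm c}_{\mathbf 0}$ is unbiased. Search maps can also be combined with other designs. For smooth $f$, the function $f\circ\Phi$ is smooth on $[0,1]^{md}$. So the scrambled nets of [23] attain their root mean square error $O(n^{-3/2+\delta})$, for any $\delta>0$, on products of spheres and simplices. The usual measure-preserving maps do not have the regularity required for this (see [2]).*

## 5 Illustrations

Table 1 lists what we obtain for uniform laws on some input spaces.

| Input space | Number of frequencies $m(\mu)$ |
|---|---|
| Sphere $\mathbb S^p$, $p\ge2$ | $p+2$ |
| Rotation group $SO(3)$ | $5$ |
| Closed connected surface, other than the torus and the Klein bottle | $4$ |
| Compact connected domain of $\mathbb R^p$ with smooth boundary | $p+2$ or $p+3$ |
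| Simplex or cube of dimension $p$ | between $2p$ and $2p+2$ |
| Convex polytope of dimension $p$ | finite, at least $2p$ |
| Cusp $0\le x_2\le x_1^{\,l}$, $0\le x_1\le1$, with $l\geq2$ an integer | finite, at least $2l+2$ |
| Cusp $0\le x_2\le e^{-1/x_1}$, $0<x_1\le1$ | infinite |
| Two squares which meet only at a corner | infinite |

Table 1: Number of frequencies of a smooth search curve.

The first three rows follow from Theorem 1. The fourth follows from Lemma 2 with $J=1$ and $a_1=0$, from (4), and from Proposition 3 with $N=\mathbb R^p$. The upper bound in the fifth row is again (4). Indeed, the uniform law on the cube is the image of that on $(\mathbb S^2)^p$ under the height functions. The uniform law on the simplex is the image of the invariant law on $\mathbb{CP}^p$ under $[z]\mapsto(|z_j|^2/|z|^2)_j$. The two finiteness statements and the last row are cases of Theorem 2.

The other lower bounds have a common proof. Let $\ell$ be an affine function whose minimum on the support of $\mu$ is $0$, and let $\phi$ be a search map on $\mathbb T^m$. The image of $\phi$ is the support of $\mu$. So $\ell\circ\phi$ attains the minimum $0$, and it is $O(\delta^2)$ on the ball of radius $\delta$ around a minimizer. Hence, for some $c>0$ and all small $\epsilon$,
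$$\mu(\ell\le\epsilon)\ge c\,\epsilon^{m/2}.$$
If $\ell$ vanishes on a polytope only at one vertex, the left-hand side is of order $\epsilon^p$. With $\ell=x_1$, it is $\epsilon^{l+1}$ for the first cusp, and it is smaller than any power of $\epsilon$ for the second.

In particular, the number of frequencies in Theorem 2 cannot be bounded in terms of $p$ alone, and polynomial constraints cannot be replaced by arbitrary smooth ones.

## 6 Conclusions

The loss of regularity in the classic FAST comes from the use of one frequency for each dimension of the inputs. With two more frequencies, every smooth positive density on a closed connected manifold has a smooth search map, and this number is in general optimal. With finitely many frequencies, the same holds on every compact semialgebraic domain which is the closure of its connected interior. FAST then converges at any prescribed order for smooth models, with equal weights and without changing the input law.

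Several questions are not settled here. We have only bounded $m(\mu)$ for domains with boundary. For finite smoothness $r$, Theorem 3 gives the orders below $r/m$, whereas the best order for deterministic integration on a single $p$-dimensional manifold is $r/p$. Our construction uses cut-off functions, and so it does not give real-analytic maps. Lastly, we have made no numerical experiment. Practical use will require search maps with moderate derivatives for the most common input spaces.

## A Proofs of the propositions

### A.1 Proof of Proposition 2

The proof has three parts.

**First part (an initial map).** We construct a smooth map $F_0:\mathbb T^{p+2}\to N$ and a finite open cover $V_1,\dots,V_J$ of $N$ with the following properties:

a) every critical point of $F_0$ is a fold;

b) there are pairwise disjoint open sets $O_j\subset\mathbb T^{p+2}$, and diffeomorphisms $O_j\simeq V_j\times\mathbb R^2$ under which $F_0$ becomes the projection onto $V_j$.

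Let $E_0:\mathbb R^p\to N$ be an embedding, and let $D$ be the open unit ball of $\mathbb R^p$. Cover $N$ by the interiors $V_j$ of finitely many smoothly embedded closed discs $B_j$, so small that none contains $E_0(\partial D)$. Since $p\geq2$, we can choose small, pairwise disjoint open balls $U_j$, centred on $\partial D$, such that $E_0(\overline U_j)\cap B_j=\emptyset$. Choose also a closed ball $K_j\subset U_j\setminus\overline D$.

The set $A_j=E_0(\overline U_j\cap\overline D)$ is compact and convex in a chart, so $N\setminus A_j$ is connected. It contains the discs $E_0(K_j)$ and $B_j$. By the disc theorem (see [17, Chapter 8]), some compactly supported diffeomorphism $g_j$ of $N\setminus A_j$ maps the first disc onto the second. Extend $g_j$ to $N$ by the identity, and define
$$E=E_0\ \text{ on }D,\qquad E=g_j\circ E_0\ \text{ on }U_j .$$
The two definitions agree on $D\cap U_j$. So $E$ is a local diffeomorphism on $D\cup\bigcup_jU_j$, and it maps $K_j$ diffeomorphically onto $B_j$.

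The domain of $E$ is open. It is star-shaped, because $x\in U_j$ and $|x|\ge1$ imply $x/|x|\in U_j$. It is therefore diffeomorphic to $\mathbb R^p$. From now on we regard $E$ as defined on $\mathbb R^p$, and the $K_j$ as disjoint compact discs in $\mathbb R^p$.

Next, embed $\mathbb T^{p-1}$ in $\mathbb R^p$, and let $e:\mathbb T^{p-1}\times\mathbb R\to\mathbb R^p$ be a tubular neighbourhood. For $(z,\xi)\in\mathbb T^{p-1}\times\mathbb T^3$, put
$$G(z,\xi)=e\big(z,\ \cos2\pi\xi_1+\cos2\pi\xi_2+\cos2\pi\xi_3\big).$$
By the Morse lemma, the critical points of $G$ are folds. Any regular point has a neighbourhood diffeomorphic to $W\times\mathbb R^2$ on which $G$ is the projection onto a ball $W$. Fix one. After composing $G$ with a translation and a dilation, we may assume that $W$ contains all the $K_j$.

Then $F_0=E\circ G$ satisfies a), because $E$ is a local diffeomorphism. It satisfies b) with $O_j=\operatorname{int}(K_j)\times\mathbb R^2$.

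**Second part (four critical points).** Let $I=(-1,2)$. We construct a smooth function $\Psi:I\times\mathbb R^2\to I$ such that $\Psi(h,\eta)=h$ outside a compact subset of $I\times\{|\eta|\le3\}$. It will have exactly four critical points, all non-degenerate, with signatures
$$(+,+,+)\text{ and }(+,-,-)\text{ at level }0,\qquad(-,+,+)\text{ and }(-,-,-)\text{ at level }1. \tag{A.1}$$

Choose a smooth function $\sigma_+:I\to I$ such that $\sigma_+(h)\ge h$, with equality outside a compact subset of $I$. We require it to have exactly two critical points, both non-degenerate: a local maximum $\sigma_+(-2/3)=1$ and a local minimum $\sigma_+(-1/3)=0$. This is possible because both points lie above the diagonal.

Put $\sigma_-(h)=1-\sigma_+(1-h)$. Then $\sigma_-(h)\le h$, and the critical points of $\sigma_-$ are again a local maximum with value $1$ and a local minimum with value $0$.

Let $\chi(\tau)=\exp(-\tau/(1-\tau))$ for $\tau<1$, and $\chi(\tau)=0$ otherwise. Let $\eta_\pm=(\pm2,0)$, and define
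$$\Psi(h,\eta)=h+\sum_{\pm}\chi\big(|\eta-\eta_\pm|^2\big)\big(\sigma_\pm(h)-h\big).$$
At most one term of the sum is non-zero at any point. So $\Psi$ is a convex combination of $h$ and $\sigma_\pm(h)$, and its values lie in $I$.

At a critical point, the equation $\partial_h\Psi=0$ forces $|\eta-\eta_\pm|<1$ and $\sigma'_\pm(h)\ne1$ for one of the two signs. The function $\sigma_\pm(h)-h$ does not change sign, so its derivative vanishes at its zeros. Hence $\sigma_\pm(h)\ne h$. Since $\chi'<0$ on $[0,1)$, the equation $\nabla_\eta\Psi=0$ now gives $\eta=\eta_\pm$, and then $\sigma_\pm'(h)=0$.

Conversely, these four points are critical. Their Hessian is diagonal, with entries
$$\sigma_\pm''(h),\qquad-2\big(\sigma_\pm(h)-h\big),\qquad-2\big(\sigma_\pm(h)-h\big).$$
This proves (A.1).

**Third part (insertion of the mirrors).** Let $x$ be a critical point of $F_0$. Take a chart $(z,y)$ centred at $F_0(x)$ for which $F_0$ has the form (3) near $x$. Choose $j$ such that $F_0(x)\in V_j$.

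In the intersection of this chart with $V_j$, choose a small smoothly embedded sphere $\Sigma$ of dimension $p-1$, flattened so that it contains the disc $\{y=0,\ |z|<\epsilon\}$ for some $\epsilon>0$. Let $\mathbf n$ be the unit normal of $\Sigma$ which points towards $y>0$ on this disc. For small $\delta>0$, the map
$$\iota(v,h)=v+\delta h\,\mathbf n(v)$$
embeds $\Sigma\times I$ as an open subset of $V_j$. On the flat disc it reads $\iota(z,h)=(z,\delta h)$.

The critical points $(z,0,0)$ with $|z|<\epsilon$ form a neighbourhood $\Gamma$ of $x$ in the critical set of $F_0$. This set is compact, so it is covered by finitely many such neighbourhoods $\Gamma_1,\dots,\Gamma_L$. Let $j_l$, $\Sigma_l$, $\iota_l$ and $\delta_l$ be the corresponding data. On the part $\iota_l(\Sigma_l\times I)\times\{|\eta-(10l,0)|<4\}$ of $O_{j_l}$, define
$$F\big(\iota_l(v,h),\eta\big)=\iota_l\Big(v,\ \Psi\big(h,\eta-(10l,0)\big)\Big).$$
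These $L$ open sets are pairwise disjoint. On each of them, $F$ differs from $F_0$ only within a compact subset. Setting $F=F_0$ elsewhere, we obtain a smooth map which agrees with $F_0$ near the critical set of $F_0$. We now check the assumptions of Lemma 1.

The new critical points are the pairs formed by a point $v\in\Sigma_l$ and a critical point of $\Psi$. For fixed $v$, consider the two points at level $0$. By (A.1) and the Morse lemma for $\Psi$, they are mirrors of each other in the target chart given by $(v,y)\mapsto\iota_l(v,y)$. The two points at level $1$ are mirrors of each other in the chart given by $(v,y)\mapsto\iota_l(v,1-y)$.

An old critical point lies in some $\Gamma_l$, and has the form (3) in the associated chart $(z,y)$. Over the flat disc of $\Sigma_l$, the modified map reads $(z,h,\eta)\mapsto(z,\delta_l\Psi)$ in this same chart. By the Morse lemma for $\delta_l\Psi$, it has folds of the form (3) with both signs above each point of the disc. One of them is the required mirror.

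Finally, $F$ is still the projection on $V_j\times\{|\eta|<1\}$. So every point of $N$ is the image of a regular point. □

### A.2 Proof of Proposition 3

After adding unused variables, we have a search map $\phi:\mathbb T^{p+1}\to N$. The proof has three parts.

**First part (local form).** At a critical point where the rank is $p-c$, choose centred charts in which
$$\phi(z,\xi)=\big(z,\psi(z,\xi)\big),\qquad z\in\mathbb R^{p-c},\quad\xi\in\mathbb R^{c+1},\quad d\psi(0)=0 .$$
The ball of radius $\epsilon$ has measure of order $\epsilon^{p+1}$. Its image lies in a box of volume $O(\epsilon^{p-c}\epsilon^{2c})$. Since the density of $\mu$ is locally bounded, $c=1$.

Subtracting $\psi(z,0)$ from the last coordinate of the target, we get
$$\psi(z,\xi)=Q(\xi)+O\big(|z||\xi|+|\xi|^3\big),$$
where $Q$ is a quadratic form on $\mathbb R^2$. Fix $R>0$. For small $\epsilon$, the set $\{|z|\le\epsilon^2,\ |\xi|\le R\epsilon,\ |Q(\xi)|\le\epsilon^2\}$ is mapped into $\{|z|\le\epsilon^2,\ |y|\le2\epsilon^2\}$. Comparing the measures of these two sets, we find that the area of $\{|\xi|\le R,\ |Q(\xi)|\le1\}$ is bounded independently of $R$.

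This is false when $Q$ is degenerate or indefinite. So $Q$ is definite, and the Morse lemma with parameters gives charts in which
$$\phi(z,\xi)=(z,\ \xi_1^2+\xi_2^2). \tag{A.2}$$
Maps with only such critical points are known as special generic maps (see [25]). We give a direct argument for the torus.

**Second part (there is no critical point).** By (A.2), the critical set $S$ is empty or is a closed submanifold of codimension two. Its complement is therefore connected. Each critical point is isolated in its fibre, and the other components of the fibres are circles. Near each of these circles, $\phi$ is a trivial circle bundle. Hence either all the circles are null-homotopic in $\mathbb T^{p+1}$, or none is.

Suppose that they all are. They then lift to circles in $\mathbb R^{p+1}$. For $x\in\mathbb R^{p+1}$ above a regular point, let $b(x)$ be the barycentre, with respect to arc length, of the lifted circle through $x$. For $x$ above $S$, let $b(x)=x$.

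The map $b$ is smooth above the regular points. It is continuous everywhere, because by (A.2) the circles shrink to points near $S$. Moreover $b(x)-x$ is periodic, hence bounded, and so $b$ is onto by Brouwer's theorem. But $b$ is constant along each circle, so its Jacobian vanishes above the regular points. By Sard's theorem, and since $S$ is a null set, the image of $b$ has measure zero. This is a contradiction.

So none of the circles is null-homotopic. The small circles in (A.2) would be, and therefore $S=\emptyset$.

**Third part (topology of $N$).** The map $\phi$ is now a submersion of a closed manifold into a connected one. So it is onto, $N$ is closed, and $\phi$ is a fibre bundle by Ehresmann's theorem. The space $N'$ of the components of the fibres is a finite cover of $N$, and $\mathbb T^{p+1}\to N'$ is a circle bundle.

The class $v\in\mathbb Z^{p+1}$ of a fibre is not zero. The homotopy exact sequence then gives $\pi_j(N')=0$ for $j\ge2$, and $\pi_1(N')=\mathbb Z^{p+1}/\mathbb Zv$. The fundamental group of an aspherical manifold has no torsion, so $\pi_1(N')\simeq\mathbb Z^p$. Thus $N'$ is homotopy equivalent to $\mathbb T^p$. □

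### A.3 Proof of Lemma 2

Define
$$M=\big\{(x,\zeta_1,\dots,\zeta_J)\ \big|\ x\in X,\ \zeta_j\in\mathbb R^{2a_j+2},\ |\zeta_j|^2=\rho_j(x)\text{ for all }j\big\}.$$
This space is compact. Its projection onto $X$ has connected fibres, which are products of points and of spheres of odd dimension. Hence $M$ is connected. Let $w$ be the measure on $M$ under which $x$ has the distribution $\prod_j\rho_j^{a_j}\,\nu$ and, given $x$, the $\zeta_j$ are independent and uniform on their spheres.

Consider a point of $X$ where exactly $\rho_1,\dots,\rho_c$ vanish, and a chart $(\rho_1,\dots,\rho_c,x')$ around it. The part of $M$ above a neighbourhood of this point is parametrized by
$$\zeta_1,\dots,\zeta_c,\qquad x',\qquad\zeta_j/|\zeta_j|\quad(j>c).$$
These parameters range over an open subset of a product of Euclidean spaces and spheres. They are smooth functions of $(x,\zeta)$, and $(x,\zeta)$ is a smooth function of them. So $M$ is a closed manifold of the stated dimension, and its projection onto $X$ is smooth.

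In terms of $\rho=|\zeta|^2$, the Lebesgue measure of $\mathbb R^{2a+2}$ is a constant times the product of $\rho^a\,d\rho$ and the uniform law of the direction. This absorbs the factors $\rho_j^{a_j}$ with $j\le c$. The other factors are smooth and positive. Therefore $w$ is a smooth positive density. □

### A.4 Proof of Lemma 3

Let $U$ be a bounded component of $\{P\ne0\}$. We use Hironaka's theorem in the following form (see [16], and [20, Chapter 3]). There are a $p$-dimensional manifold $Y$ and a proper smooth map $H:Y\to\mathbb R^p$ such that:

- $H$ is a diffeomorphism above $\{P\ne0\}$;
- $H^{-1}(\{P=0\})$ is a union $E$ of finitely many smooth hypersurfaces $E_1,\dots,E_J$, closed in $Y$;
- near each point there are coordinates in which the $E_j$ through this point are distinct hyperplanes $\{y_j=0\}$, and the Jacobian of $H$ is $\prod y_j^{a_j}$ times a non-vanishing smooth function. The product is over these hyperplanes, and the integer $a_j\geq0$ depends only on $j$.

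Cut $Y$ along $E$. That is, let $\widetilde Y$ be the set of pairs formed by a point of $Y$ and a local component of $Y\setminus E$ at this point. The closed orthants of the above charts make $\widetilde Y$ a manifold with corners, whose interior is $Y\setminus E$. The natural map $\widetilde Y\to Y$ is smooth and proper. Let $X$ be the component of $\widetilde Y$ whose interior is $H^{-1}(U)$. It is compact, because $U$ is bounded and $H$ is proper.

Fix a Riemannian metric on $Y$. Let $\rho_j$ be a function which equals the distance to $E_j$ near $E_j$, and is smooth and positive off $E_j$. In the above charts, $\rho_j$ is $|y_j|$ times a smooth positive function. So the $\rho_j$ lift to smooth functions on $X$ which satisfy the assumption of Lemma 2.

The pull-back of the Lebesgue measure to $X$ is $\prod_j\rho_j^{a_j}$ times a smooth positive density. It is representable by Lemma 2. Its image under the smooth map $X\to\mathbb R^p$ is $\mathbf 1_U\,dx$. □

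### A.5 Proof of Lemma 4

Write $\mu'=F'_*w'$ and $\mu''=F''_*w''$, with sources $M'$ and $M''$. After multiplying the sources by tori, we may assume that they have the same dimension $s\ge p+2$.

The set $F'(M')\cap F''(M'')$ has positive Lebesgue measure, since otherwise the two measures would be mutually singular. By Sard's theorem it contains a common regular value $y_0$.

Take charts in $M'$ and $M''$, centred at preimages of $y_0$, in which both maps read $x\mapsto y_0+(x_1,\dots,x_p)$. In each chart, replace $x_s$ by the integral of the density in this variable from $0$ to $x_s$. The maps keep their form, and both densities become $dx$. So $M'$ and $M''$ contain copies of one ball $B\subset\mathbb R^s$, on which the maps agree and the measures agree.

Let $D=\{x_s=0,\ |x|\le\delta\}$ be a small disc in $B$, and let $S$ be its boundary sphere, which has codimension two. Remove $S$ from both manifolds and cut both along $D\setminus S$. Then glue the upper side of each cut to the lower side of the other. The result is a smooth manifold $X^\circ$. It is connected, because $M'\setminus D$ and $M''\setminus D$ are connected. The two maps define a smooth map $F$ on $X^\circ$, the two measures define a smooth positive density $w$, and $F_*w=\mu'+\mu''$.

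Around $S$, use the polar coordinates
$$x=\big((\delta-\rho\cos\vartheta)\,v,\ \rho\sin\vartheta\big),\qquad v\in\mathbb S^{s-2},\quad0<\rho<\delta/2 .$$
The cut is $\{\vartheta=0\}$. After the gluing, the two punctured neighbourhoods of $S$ form the single piece
$$\mathbb S^{s-2}\times(0,\delta/2)\times\mathbb R/4\pi\mathbb Z .$$
Adding the face $\rho=0$ turns $X^\circ$ into a compact connected manifold $X$ with boundary. The map $F$ extends smoothly to $X$, since $x$ is a smooth function of $(v,\rho,\vartheta)$. Near the boundary,
$$w=\rho\,(\delta-\rho\cos\vartheta)^{s-2}\,dv\,d\rho\,d\vartheta .$$
Extend $\rho$ from a neighbourhood of the boundary to a smooth function which is positive on $X^\circ$. Lemma 2, with $J=1$ and $a_1=1$, shows that $w$ is representable. So is $F_*w$. □

### A.6 Proof of the necessity in Theorem 2

Assume that the interior of $\Omega$ is not connected. It is then the disjoint union of two non-empty open semialgebraic sets $A$ and $B$, and $\Omega=\overline A\cup\overline B$. Let $\Gamma=\overline A\cap\overline B$. We use standard facts on the dimension of semialgebraic sets (see [4]).

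We first show that $\Gamma$ has codimension at least two. Otherwise there is a point $z\in\Gamma$ near which $\partial A\cup\partial B$ is a hypersurface. Each of its two local sides is either contained in $A$ or disjoint from $A$, and likewise for $B$. Since $z\in\Gamma$, one side lies in $A$ and the other in $B$. As $\Omega$ is closed, $z$ is then interior to $\Omega$, so $z\in A\cup B$. This is impossible, because $A\cap\overline B=B\cap\overline A=\emptyset$.

Thus $\Gamma$ is a bounded subset of a real algebraic set of codimension at least two. Its $\epsilon$-neighbourhood therefore has volume $O(\epsilon^2)$ (see [30]), and $\mu$-measure $O(\epsilon^2)$.

Suppose that $\phi:\mathbb T^m\to\mathbb R^p$ is a search map for $\mu$. It takes its values in $\Omega$, and has some Lipschitz constant $L$. Let $g$ be the indicator function of $\phi^{-1}(\overline A)$. If $g(t)\ne g(t+h)$, the image of the segment from $t$ to $t+h$ is connected and meets both $\overline A$ and $\overline B$. It must then meet $\Gamma$, so $\phi(t)$ lies within $L|h|$ of $\Gamma$. Hence
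$$\|g(\cdot+h)-g\|_{L^1}=O(|h|^2)\qquad\text{as }h\to0 .$$
Divide any translation $h$ into $j$ equal steps. The triangle inequality bounds the same norm by $j\cdot O(j^{-2})$, which tends to $0$. So $g$ is almost everywhere constant. This contradicts $0<\mu(\overline A)<1$. □

### A.7 Proof of Theorem 3

The proof has two parts.

**First part (choice of $\boldsymbol\omega$).** Put $b_{\mathbf k}=a_{\mathbf k}^{1/\beta}$. By (5),
$$\sum_{\mathbf k}b_{\mathbf k}=\sum_{\mathfrak u}\gamma_{\mathfrak u}^{1/\beta}(\kappa/2)^{|\mathfrak u|}\le Z .$$
We bound the average over $\boldsymbol\omega$ of
$$B(\boldsymbol\omega)=\sum_{\mathbf k\sim\mathbf l,\ \mathbf k\ne\mathbf l}b_{\mathbf k}b_{\mathbf l},$$
where the sum is over ordered pairs. If $\mathbf k\not\equiv\mathbf l$ modulo $n$, then $\mathbf k\sim\mathbf l$ for a fraction $1/n$ of the vectors $\boldsymbol\omega$. These pairs contribute at most $Z^2/n$ to the average.

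For the other pairs, fix a residue class modulo $n$, with representative $\mathbf k^0\in(-n/2,n/2]^{md}$. Any other element $\mathbf l$ of this class has a block $l_i=k_i^0+nh$ with $h\ne0$, and then $|l_i|\ge n|h|/2$. Summing freely over the remaining blocks, we get
$$\sum_{\mathbf l\equiv\mathbf k^0,\ \mathbf l\ne\mathbf k^0}b_{\mathbf l}\le\Big(\frac2n\Big)^{r/\beta}\sum_{\mathfrak u}|\mathfrak u|\,\gamma_{\mathfrak u}^{1/\beta}(\kappa/2)^{|\mathfrak u|}\le\frac{2Z}{n}.$$
In a pair of distinct congruent frequencies, at least one differs from the representative. So these pairs contribute at most $4Z^2/n$.

By Markov's inequality, $B(\boldsymbol\omega)\le10Z^2/n$ for at least half of the vectors $\boldsymbol\omega$. Since $\beta\ge1$, such a vector satisfies
$$\sum_{\mathbf k\sim\mathbf l,\ \mathbf k\ne\mathbf l}a_{\mathbf k}a_{\mathbf l}\le B(\boldsymbol\omega)^\beta\le\varepsilon_n . \tag{A.3}$$

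**Second part (the errors).** Since $r>m$, the Fourier series converges absolutely and (2) holds. As $a_{\mathbf 0}=1$, (2), (5) and (A.3) give $|\widehat{\mathrm c}_{\mathbf 0}-\mathrm c_{\mathbf 0}|\le\varepsilon_n$.

Let $\mathbf l\notin K\cup\{\mathbf 0\}$. If $\mathbf l\sim\mathbf k$ with $\mathbf k\in K$, then $a_{\mathbf l}^2\le a_{\mathbf k}a_{\mathbf l}$ by the choice of $K$. Otherwise $\mathbf l\sim\mathbf 0$, so that $-\mathbf l\sim\mathbf l$ and $a_{\mathbf l}^2=a_{-\mathbf l}a_{\mathbf l}$. Distinct $\mathbf l$ give distinct terms of (A.3). Hence
$$\sum_{\mathbf l\notin K\cup\{\mathbf 0\}}a_{\mathbf l}^2\le\varepsilon_n .$$
Using Proposition 1, and expanding $|\widehat{\mathrm c}_{\mathbf k}|^2$ by means of (2), we obtain
$$\begin{aligned}\sum_{\mathfrak u\ne\emptyset}\big|\widehat{\mathrm V}_{\mathfrak u}-\mathrm V_{\mathfrak u}\big|&\le\sum_{\mathbf k\in K}\big||\widehat{\mathrm c}_{\mathbf k}|^2-|\mathrm c_{\mathbf k}|^2\big|+\sum_{\mathbf l\notin K\cup\{\mathbf 0\}}|\mathrm c_{\mathbf l}|^2\\&\le\sum_{\mathbf l\sim\mathbf l',\ \mathbf l\ne\mathbf l'}a_{\mathbf l}a_{\mathbf l'}+2\sum_{\mathbf l\notin K\cup\{\mathbf 0\}}a_{\mathbf l}^2\ \le\ 3\varepsilon_n .\end{aligned}$$

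Finally, let $\widehat{\mathrm V}=\sum_{\mathfrak u\neq\emptyset}\widehat{\mathrm V}_{\mathfrak u}$. Then $|\widehat{\mathrm V}-\mathrm V|\le3\varepsilon_n$. If $3\varepsilon_n<\mathrm V$, we have $\widehat{\mathrm V}>0$ and
$$\sum_{\mathfrak u\ne\emptyset}\big|\widehat{\mathrm S}_{\mathfrak u}-\mathrm S_{\mathfrak u}\big|\le\frac1{\mathrm V}\sum_{\mathfrak u\ne\emptyset}\big|\widehat{\mathrm V}_{\mathfrak u}-\mathrm V_{\mathfrak u}\big|+\frac{|\widehat{\mathrm V}-\mathrm V|}{\mathrm V}\le\frac{6\varepsilon_n}{\mathrm V}.\qquad\square$$
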